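# An Exact Criterion for Robust Inner Continuity in Variational Relation Problems with Convex-Valued Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Luc obtained inner continuity of the solution set of a parametric variational relation problem from an openness condition on the fixed point constraint. We extend their theorem to constraints without interior points and prove a converse. Suppose that the problem is posed in a Hilbert space, that the fixed point constraint is Hausdorff continuous with closed bounded convex values, and that the other constraints are upper semi-continuous with compact values. Then the solution set is inner-continuous under every admissible perturbation if and only if it has a dense subset at whose points the relation holds strictly, the constraint satisfies a relative interior condition of finite codimension, and a normal residual is homotopically nontrivial. Admissible perturbations keep the constraint convex-valued and converge in a one-sided sense. For semialgebraic data in finite dimension, the criterion reduces to finitely many homotopy classes of maps between spheres and implies a Hölder estimate. We also give an exact criterion for continuous convex quasi-equilibrium problems in $\mathbb R^n$ with compact-valued constraints, perturbed within their own class.

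**Key Words:** Variational relations, inner continuity, essential fixed points, quasi-equilibrium, homotopy.

Mathematics subject classification: 49J53, 49K40, 47H04

# 1 Introduction

Let $S_1:A\rightrightarrows A$, $S_2:A\rightrightarrows B$ and $T:A\times B\rightrightarrows Y$ have nonempty values, and let $R\subseteq A\times B\times Y$ be a relation. The variational relation problem (VR) of Luc [14] asks for $x\in A$ such that

(i) $x\in S_1(x)$;

(ii) $R(x,b,y)$ holds whenever $b\in S_2(x)$ and $y\in T(x,b)$.

Write $K$ and $\Gamma$ for the sets defined by (i) and (ii), so that the solution set is $\Sigma=K\cap\Gamma$. A superscript $\lambda$ refers to a perturbed problem. The parameter ranges over a topological space, and $\lambda_0$ gives the original problem.

Khanh and Luc [13, Theorem 4.4] proved that $\Sigma^\lambda$ is inner-continuous at $\lambda_0$ when one of $K^\lambda,\Gamma^\lambda$ has an inner-openness property and the other an inner continuity property. Their conditions on the data include
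$$\operatorname{liminfo}_{\lambda\to\lambda_0,\,x'\to x}S_1^\lambda(x')\supseteq S_1(x),\tag{1}$$
and under those conditions every solution itself solves all nearby problems. Condition (1) excludes constraints whose values have empty interior, such as those containing an equation.

Further sufficient conditions appear in [3, 11]. Results on quasi-equilibria often assume the inner continuity of $K^\lambda$, as in [2]. Han and Huang [10] derived that property for maps with a rotund convex graph. Gap function conditions, as in [1], can be necessary and sufficient, but they are hypotheses on the perturbed problems and their solution sets. Another line of work starts with Fort [8] and shows that, for generic data, all solutions survive all small perturbations; see [18] for Ky Fan inequalities and [17] for variational relations. Such results do not identify the stable problems. Characterizations are known for single-valued maps: see [6] for the interval, [16] for the role of the fixed point index, and [9, Lemma 3.3] for an extension criterion for robust zeros. The use of maps into spheres for underdetermined equations is classical [12, 15], and we borrow this idea.

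The present paper identifies the stable problems with a convex-valued constraint $S_1$, in terms of the unperturbed data alone. The difficulty is that the dimension and the facial structure of $S_1(x)$ vary with $x$, so there is no given equation to which homotopy theory applies. We show that stability forces such an equation, with finitely many components, to appear near a dense set of solutions.

Section 2 introduces a radius that measures the persistence of zeros of a set-valued map. Section 3 relates it to the homotopy of the normal residual. Section 4 contains an extension of the conditions on the data in [13, Theorem 4.4], valid in topological spaces (Theorem 4.1), the characterization in Hilbert spaces (Theorem 4.2), and its semialgebraic form (Theorem 4.3). Section 5 treats variational inclusions and quasi-equilibria. All necessity statements concern stability under a whole class of perturbations, rather than along one given family.

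We use the following notation. As in [13], "$\lambda$ near $\lambda_0$" excludes $\lambda_0$ itself.

- $x\in\liminf F(\lambda)$ if each neighborhood of $x$ meets $F(\lambda)$ for all $\lambda$ near $\lambda_0$. This limit is a closed set. The map $F$ is *inner-continuous* at $\lambda_0$ if the limit contains $F(\lambda_0)$.
- $x\in\operatorname{liminfo}F(\lambda)$ if some neighborhood of $x$ lies in $F(\lambda)$ for all $\lambda$ near $\lambda_0$.
- $H\neq\{0\}$ is a real Hilbert space, $\mathbb B$ is a closed unit ball, and $\sigma_P(p)=\sup_{v\in P}\langle p,v\rangle$.
- $\operatorname{ex}(P,P')=\sup_{v\in P}\operatorname{dist}(v,P')$, and $\operatorname{haus}$ is the Hausdorff distance.
- $\mathcal C$ is the class of Hausdorff continuous maps $H\rightrightarrows H$ with nonempty closed bounded convex values.

# 2 Persistent zeros of set-valued maps

Let $D$ be a nonempty compact Hausdorff space and $Z\ne\{0\}$ a Hilbert space. A map $F:D\rightrightarrows Z$ is *upper hemicontinuous* if $z\mapsto\sigma_{F(z)}(p)$ is upper semi-continuous for each $p$. Upper semi-continuous (usc) maps and Hausdorff continuous maps have this property.

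**Definition 2.1** *For $F:D\rightrightarrows Z$ with nonempty values, put*
$$\rho(F,D)=\inf_p\ \sup_{z\in D}\sigma_{F(z)}(p(z)),$$
*where $p$ runs over the continuous maps from $D$ to the unit sphere of $Z$.*

The next proof is the separation and partition of unity argument familiar from Browder [5].

**Lemma 2.2** *Let $F':D\rightrightarrows Z$ be upper hemicontinuous with nonempty closed convex values. If $\sup_{z\in D}\operatorname{ex}(F(z),F'(z))<\rho(F,D)$, then $0\in F'(z)$ for some $z\in D$.*

**Proof.** Otherwise each $z$ admits a vector $p_z$ with $\sigma_{F'(z')}(p_z)<0$ for all $z'$ near $z$. A finite partition of unity combines these vectors into a continuous map $q$ with $\sigma_{F'(z)}(q(z))<0$ on $D$. Thus $q$ never vanishes, and $p=q/\|q\|$ satisfies $\sigma_{F(z)}(p(z))\le\operatorname{ex}(F(z),F'(z))$. This contradicts the hypothesis. □

Until the end of Section 3, fix $S\in\mathcal C$ and write
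$$K=\operatorname{Fix}S,\qquad F(z)=S(z)-z,\qquad \sigma(z,p)=\sigma_{F(z)}(p),\qquad\rho(D)=\rho(F,D).$$
We call $x\in K$ *robust* if each neighborhood of $x$ contains a compact set $D$ that lies in a finite-dimensional subspace and has $\rho(D)>0$.

A *continuous perturbation* of $S$ is a family $S^\lambda\in\mathcal C$ with $S^{\lambda_0}=S$ such that, for every $z$,
$$\operatorname{haus}(S^\lambda(z'),S(z))\to0\quad\text{as }(\lambda,z')\to(\lambda_0,z).$$
A special case is a *sequence of translations* $S+h_j$, where the maps $h_j:H\to H$ are continuous and tend uniformly to zero.

**Lemma 2.3** *If $x\in\liminf\operatorname{Fix}S^\lambda$ for every continuous perturbation of $S$, then $x$ is robust. When $\dim H<\infty$, it suffices to assume this for sequences of translations.*

**Proof.** Suppose that a closed ball $U$ centered at $x$ contains no set $D$ as in the definition. Consider the pairs $\lambda=(L,j)$, where $L\ni x$ is a finite-dimensional subspace and $j\ge1$ is an integer. Direct them by inclusion and order, and adjoin $\lambda_0$ as their limit.

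Since $\rho(U\cap L)\le0$, there is a continuous unit field $p_\lambda$ on $U\cap L$ with $\sigma(z,p_\lambda(z))<1/j$. Extend it to $H$ by composing with the metric projection onto $U\cap L$. On $U$, this projection agrees with the orthogonal projection $P_L$. Define
$$S^\lambda(z)=z+F(P_Lz)-p_\lambda(z)/j .$$
Once $z\in L$, we have $\|P_Lz'-z\|\le\|z'-z\|$. Hence this is a continuous perturbation.

A fixed point $z\in U$ of $S^\lambda$ would give $p_\lambda(P_Lz)/j\in F(P_Lz)$, and so $\sigma(P_Lz,p_\lambda(P_Lz))\ge1/j$. Thus no $S^\lambda$ has a fixed point in $U$, a contradiction. In finite dimension, take $L=H$ throughout. □

# 3 Topological properties of the fixed point set

The *residual* $r(z)=z-\operatorname{proj}_{S(z)}z$ is continuous and vanishes exactly on $K$. Off $K$, put $\omega=r/\|r\|$. The projection inequality and the inclusion $-r(z)\in F(z)$ give
$$\sigma(z,\omega(z))=-\|r(z)\|<0,\qquad \sigma(z,p)\ge-\langle p,r(z)\rangle.\tag{2}$$

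Call $x\in K$ *regular* if there is a finite-dimensional subspace $N_x$ such that $F(x)$ is contained in $N_x^\perp$ and is a neighborhood of $0$ in $N_x^\perp$. In $\mathbb R^n$ this just means $x\in\operatorname{ri}S(x)$. Let $\Pi_x$ be the orthogonal projection onto $N_x$. The *normal residual* at $x$ is
$$\nu_x=\Pi_x\circ r .$$
By Hausdorff continuity there is $\delta>0$ such that
$$\sigma(z,q)\ge\delta\|q\|\quad\text{for all }q\in N_x^\perp\text{ and all }z\text{ near }x.\tag{3}$$
By (2) and (3), the zeros of $\nu_x$ near $x$ are exactly the fixed points of $S$.

**Definition 3.1** *A regular fixed point $x$ is* linked *if either $N_x=\{0\}$, or every sufficiently small neighborhood of $x$ contains a compact set $C$, disjoint from $K$, on which $\nu_x:C\to N_x\setminus\{0\}$ is not null-homotopic.*

Null-homotopic means homotopic to a constant, and the empty map counts as such. The case $N_x=\{0\}$ means $x\in\operatorname{int}S(x)$. When $\dim N_x=1$, the point $x$ is linked if and only if $\nu_x$ takes both signs arbitrarily near $x$.

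**Lemma 3.2** *Let $\Pi$ be the orthogonal projection onto a finite-dimensional subspace $N$. Let $D\subseteq H$ be nonempty, compact and convex, let $C\subseteq D$ be compact, and let $\delta>0$. Assume that*

(i) *$\sigma(z,q)\ge\delta\|q\|$ for $z\in D$ and $q\in N^\perp$;*

(ii) *$\|r\|\ge\delta$ on $C$;*

(iii) *$N=\{0\}$, or $\Pi r:C\to N\setminus\{0\}$ is not null-homotopic.*

*Then $\rho(D)\ge\delta/2$. In particular, every neighborhood of a linked point contains a compact set $D$ with $\rho(D)>0$.*

**Proof.** If $N=\{0\}$, use (i). Otherwise, suppose that a continuous unit field $p$ satisfies $\sigma(z,p(z))<\delta/2$ on $D$. By (i), $\Pi p$ has no zero on the convex set $D$. It is therefore null-homotopic on $C$.

On $C$, (2) and (ii) give $\langle p,\omega\rangle>-1/2$. So for $t\in[0,1]$ the vector $q_t=(1-t)\omega+tp$ satisfies
$$\|q_t\|^2\ge1-3t(1-t)\ge1/4,\qquad \sigma(z,q_t)<\delta/2\le\delta\|q_t\|.$$
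By (i), $\Pi q_t\ne0$. Hence $\Pi r$ is homotopic to $\Pi p$ on $C$, contrary to (iii).

Now let $x$ be linked. If $N_x=\{0\}$, take $D=\{x\}$ and $C=\emptyset$. Otherwise choose $C$ as in Definition 3.1 inside a small closed ball on which (3) holds. Let $D$ be its closed convex hull, which is compact, and decrease $\delta$ to obtain (ii). □

The converse below is the main step of the paper. It uses Borsuk's extension theorem [12, Chapter VI] in the following form: a null-homotopic map from a closed subset of a compact metric space to a finite-dimensional sphere extends continuously to the whole space.

**Proposition 3.3** *Let $V$ be an open set meeting $K$. If all points of $K\cap V$ are robust, then $V$ contains a linked point.*

**Proof.** Call a finite-dimensional subspace $E$ *transversal at $z$* if, for some $\delta>0$, we have $\sigma(z,q)\ge\delta\|q\|$ for all $q\in E^\perp$.

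*Step 1. Some point of $K\cap V$ has a transversal subspace.* Suppose not. Let $D\subseteq V$ be a compact subset of a $d$-dimensional subspace, and let $\varepsilon>0$. The barycentric coordinates of a fine triangulation give a finite partition of unity $(\theta_i)$ on $D$ with two properties: at most $d+1$ of its members are nonzero at any point, and $\operatorname{haus}(F(z),F(z'))<\varepsilon$ whenever $z,z'$ lie in the same support.

Let $I$ be the set of indices whose support meets $K$, and choose $z_i\in K\cap\operatorname{supp}\theta_i$ for $i\in I$. The union $C$ of the other supports is compact and misses $K$. So there is a finite-dimensional subspace $E$ with $\operatorname{dist}(\omega(z),E)\le1/2$ on $C$. As no subspace is transversal at any $z_i$, we can choose, one after another, orthonormal vectors $p_i\in E^\perp$, $i\in I$, with $\sigma(z_i,p_i)<\varepsilon$. Put
$$q_1=\sum_{i\in I}\theta_ip_i,\qquad q_2=\sum_{i\notin I}\theta_i\,\omega,\qquad q=q_1+q_2,$$
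where $q_2=0$ outside $C$. The field $q$ is continuous and $\sigma(z,q(z))\le2\varepsilon$. Since $|\langle q_1,q_2\rangle|\le\|q_1\|\|q_2\|/2$,
$$\|q\|^2\ge\tfrac12\big(\|q_1\|^2+\|q_2\|^2\big)\ge\tfrac12\sum_i\theta_i^2\ge\frac1{2d+2}.$$
Thus $\rho(D)\le2\varepsilon\sqrt{2d+2}$. As $\varepsilon$ and $D$ are arbitrary, no point of $K\cap V$ is robust, a contradiction.

*Step 2. Reduction to a finite-dimensional target.* Let $k$ be the least dimension of a subspace transversal at some point of $K\cap V$, and let $(x,E)$ be any pair attaining it. If $k=0$, separation gives $x\in\operatorname{int}S(x)$, and $x$ is linked.

Let $k\ge1$, and let $\Pi$ be the orthogonal projection onto $E$. Choose an open ball $U\subseteq V$ about $x$ and constants $\delta,c>0$ such that, for $z\in U$, we have $F(z)\subseteq c\mathbb B$ and $\sigma(z,\cdot)\ge\delta\|\cdot\|$ on $E^\perp$. Then
$$\sigma(z,u+w)\ge\delta\|w\|-c\|u\|\qquad(z\in U,\ u\in E,\ w\in E^\perp).\tag{4}$$
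By convexity and (4), the minimum
$$\mu(z,u)=\min_{w\in E^\perp}\sigma(z,u+w)$$
is attained, at some $w$ with $\|w\|\le2c\|u\|/\delta$. Hence $\mu$ is continuous on $U\times E$. It is sublinear and $c$-Lipschitz in $u$, and it is nonnegative when $z\in K$. By (2), the field $u_0=\Pi r/\|\Pi r\|$ is defined on $U\setminus K$ and satisfies $\mu(z,u_0(z))<0$ there.

We shall use the following fact twice.

$(*)$ *If $D\subseteq U$ is compact, $\varepsilon>0$, and a continuous unit field $u:D\to E$ satisfies $\mu(z,u(z))<\varepsilon$ on $D$, then $\rho(D)\le\varepsilon$.*

Indeed, near each point of $D$ a constant vector $w\in E^\perp$ satisfies $\sigma(z,u(z)+w)<\varepsilon$. A partition of unity gives a continuous $w:D\to E^\perp$ with the same property. Since $\|u+w\|\ge1$, normalizing $u+w$ proves $(*)$.

*Step 3. We have $\mu(z,\cdot)=0$ for every $z\in K\cap U$.* Otherwise there are $x'\in K\cap U$, a unit vector $e\in E$, a number $\gamma>0$ and an open neighborhood $U'\subseteq U$ of $x'$ such that $\mu(z,-e)\ge\gamma$ on $U'$.

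For $z\in K\cap U'$ we must have $\mu(z,e)=0$. If not, there is $\gamma'>0$ with $\sigma(z,te+w)\ge\gamma'|t|$ for all $t\in\mathbb R$ and $w\in E^\perp$. Together with (4), this makes $E\cap e^\perp$ transversal at $z$, contrary to the choice of $k$.

For $z\in U'\setminus K$, the Lipschitz property of $\mu$ gives $\|u_0(z)+e\|\ge\gamma/c$.

Let $D\subseteq U'$ be compact and $\varepsilon>0$. Choose a continuous $\theta:D\to[0,1]$ that equals $1$ near $K\cap D$ and vanishes wherever $\mu(z,e)\ge\varepsilon$. The field $v=\theta e+(1-\theta)u_0$ is continuous on $D$, and $\mu(z,v(z))<\varepsilon$. On a segment joining two unit vectors the midpoint has least norm, so $\|v\|\ge\gamma/(2c)$. Applying $(*)$ to $v/\|v\|$ gives $\rho(D)\le2c\varepsilon/\gamma$. Hence $x'$ is not robust, a contradiction.

*Step 4. The point $x$ is regular.* The convex cone $N=\{p:\sigma(x,p)\le0\}$ meets $E^\perp$ only at $0$, and $\Pi N=E$ by Step 3. Given $p\in N$, choose $p'\in N$ with $\Pi p'=-\Pi p$. Then $p+p'\in N\cap E^\perp$, so $-p=p'\in N$. Thus $N$ is a $k$-dimensional subspace, $H=N\oplus E^\perp$, and $F(x)\subseteq N^\perp$.

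Write $q\in N^\perp$ as $q=p+w$ with $p\in N$ and $w\in E^\perp$. Then
$$\sigma(x,q)=\sigma(x,w)\ge\delta\|w\|\ge\delta\|q\|.$$
By separation, $F(x)\supseteq\delta\mathbb B\cap N^\perp$. So $x$ is regular with $N_x=N$. The pair $(x,N_x)$ also attains the minimum $k$, and from now on we use Steps 2 and 3 with $E=N_x$.

*Step 5. The point $x$ is linked.* Otherwise we may shrink $U$ so that $u_0$ is null-homotopic on every compact subset of $U\setminus K$. For a compact $D\subseteq U$ and $\varepsilon>0$, the set
$$C=\Big\{z\in D:\max_{u\in E,\ \|u\|=1}\mu(z,u)\ge\varepsilon\Big\}$$
is compact, and it misses $K$ by Step 3. Borsuk's theorem extends $u_0|_C$ to a continuous unit field $u:D\to E$. The value $\mu(z,u(z))$ is negative on $C$ and less than $\varepsilon$ elsewhere. By $(*)$, $\rho(D)\le\varepsilon$. This contradicts the robustness of $x$. □

# 4 Stability

We first work in the setting of [13], where $A^\lambda$, $B^\lambda$ and $Y^\lambda$ are subsets of fixed topological spaces.

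**Theorem 4.1** *Suppose that every neighborhood of a point $\bar x$ contains a nonempty compact Hausdorff set $D\subseteq A$ with the following properties.*

(i) *$D\subseteq A^\lambda$ for $\lambda$ near $\lambda_0$.*

(ii) *There are maps $F,F^\lambda$ from $D$ to the nonempty subsets of a Hilbert space such that $\rho(F,D)>0$, each $F^\lambda$ is upper hemicontinuous with closed convex values, and $\sup_{x\in D}\operatorname{ex}(F(x),F^\lambda(x))\to0$. For $\lambda$ near $\lambda_0$, the inclusion $0\in F^\lambda(x)$ implies $x\in S_1^\lambda(x)$.*

(iii) *For all $x\in D$, $b\in S_2(x)$ and $y\in T(x,b)$, with the variable $x'$ restricted to $D$:*

- *$S_2(x)$ is compact and $S_2^\lambda(x')$ is usc at $(\lambda_0,x)$;*
- *$T(x,b)$ is compact and $T^\lambda(x',b')$ is usc at $(\lambda_0,x,b)$;*
- *$R^\lambda(x',b',y')$ holds for all $(\lambda,x',b',y')$ near $(\lambda_0,x,b,y)$ with $b'\in S_2^\lambda(x')$ and $y'\in T^\lambda(x',b')$.*

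*Then $\bar x\in\liminf\Sigma^\lambda$. If such points are dense in $\Sigma$, then $\Sigma^\lambda$ is inner-continuous at $\lambda_0$.*

**Proof.** By (i), (ii) and Lemma 2.2, $D$ meets $K^\lambda$ for $\lambda$ near $\lambda_0$. It remains to see that $D\subseteq\Gamma^\lambda$ for such $\lambda$. If not, there are nets $\lambda_i\to\lambda_0$, $x_i\in D$, $b_i\in S_2^{\lambda_i}(x_i)$ and $y_i\in T^{\lambda_i}(x_i,b_i)$ along which $R^{\lambda_i}$ fails. By compactness and upper semi-continuity, a subnet of $(x_i,b_i,y_i)$ converges to some $(x,b,y)$ with $x\in D$, $b\in S_2(x)$ and $y\in T(x,b)$. This contradicts the last part of (iii). The final assertion holds because $\liminf\Sigma^\lambda$ is closed. □

Conditions (i)–(iii) of [13, Theorem 4.4] imply these hypotheses at every $\bar x\in\Sigma$, with the singleton $D=\{\bar x\}$ and $F=F^\lambda=[-1,1]$. Indeed, the first two of them give $\bar x\in A^\lambda\cap S_1^\lambda(\bar x)$ near $\lambda_0$, and the third gives our (iii). Larger sets $D$ allow the solution to move. We now show that, for convex-valued constraints, they account for all cases of stability.

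For the rest of this section we make the following assumptions.

**(H)** $A=H$ and $S_1\in\mathcal C$. The sets $B,Y$ are topological spaces, and $S_2,T$ are usc with compact values. An open subset $R^\circ$ of $H\times B\times Y$, contained in $R$, is fixed.

One may always take $R^\circ=\operatorname{int}R$. For $R=\{\varphi\ge0\}$ with $\varphi$ continuous, the natural choice is $R^\circ=\{\varphi>0\}$. The set
$$\Gamma^\circ=\{x:(x,b,y)\in R^\circ\text{ for all }b\in S_2(x),\ y\in T(x,b)\}$$
is open. Points of $K\cap\Gamma^\circ$ are called *strict solutions*. The words "regular" and "linked" refer to $S=S_1$.

A perturbation with $A,B,Y$ fixed is *admissible* if

- **(P1)** each $S_1^\lambda$ is upper hemicontinuous with nonempty closed convex values, and $\operatorname{ex}(S_1(x),S_1^\lambda(x'))\to0$ as $(\lambda,x')\to(\lambda_0,x)$, for every $x$;
- **(P2)** $S_2^\lambda(x)$ and $T^\lambda(x,b)$ are jointly usc at all points with $\lambda=\lambda_0$;
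- **(P3)** $\operatorname{liminfo}R^\lambda\supseteq R^\circ$.

When $S_1(x)$ is compact, the limit condition in (P1) is (1) with $\operatorname{liminfo}$ replaced by $\liminf$.

**Theorem 4.2** *Under* (H), *the following statements are equivalent.*

(a) *$\Sigma^\lambda$ is inner-continuous at $\lambda_0$ for every admissible perturbation.*

(b) *The strict solutions are dense in $\Sigma$, and $\Sigma\subseteq\liminf\operatorname{Fix}S_1^\lambda$ for every continuous perturbation of $S_1$.*

(c) *The solutions that are both strict and linked are dense in $\Sigma$.*

*If $\dim H<\infty$, sequences of translations suffice in* (b).

**Proof.** (a)⇒(b). Replace $R$ by $R^j=R^\circ$, $j=1,2,\dots$, and keep the other data. This perturbation is admissible, and its solutions are the strict solutions. Hence these are dense in $\Sigma$. A continuous perturbation of $S_1$ alone is also admissible, and $\Sigma^\lambda\subseteq\operatorname{Fix}S_1^\lambda$.

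(b)⇒(c). Let $V$ be an open set meeting $\Sigma$. Then $K\cap V\cap\Gamma^\circ$ is nonempty and lies in $\Sigma$. Its points are robust by Lemma 2.3, which needs only translations in finite dimension. Proposition 3.3 gives a linked point in $V\cap\Gamma^\circ$.

(c)⇒(a). Let $\bar x$ be strict and linked. By Lemma 3.2, each neighborhood of $\bar x$ contains a compact set $D\subseteq\Gamma^\circ$ with $\rho(D)>0$. Put $F(x)=S_1(x)-x$ and $F^\lambda(x)=S_1^\lambda(x)-x$. The inequality
$$\operatorname{ex}(F(x'),F^\lambda(x'))\le\operatorname{haus}(S_1(x'),S_1(x))+\operatorname{ex}(S_1(x),S_1^\lambda(x')),$$
together with (P1) and compactness, shows that its left side tends to zero uniformly on $D$. Conditions (P2) and (P3) give (iii) of Theorem 4.1, and that theorem applies. □

For $R=\{\varphi\ge0\}$ and $R^\circ=\{\varphi>0\}$, the first step may use $R^j=\{\varphi\ge1/j\}$ instead. So (c) is already forced by continuous perturbations of $S_1$ and uniform perturbations of $\varphi$. Note also that finite codimension is a conclusion of the theorem: under (a), the set $S_1(x)$ has finite codimension at a dense set of solutions.

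We turn to semialgebraic data, for which we use the Tarski–Seidenberg theorem and stratification [4, Chapters 2 and 9]. Let $H=\mathbb R^n$, and let $B,Y$ be Euclidean spaces. Assume that $S_1,S_2,T,R$ are semialgebraic and that $R^\circ=\{\varphi>0\}$ for a continuous semialgebraic function $\varphi$.

Stratify $\Sigma$ into finitely many connected semialgebraic $C^1$ manifolds so that, on each of them, $\dim S_1(x)$ is constant and each of the properties "strict" and "regular" holds everywhere or nowhere. Let $M_1,\dots,M_m$ be the strata that are open in $\Sigma$. Their union $M$ is dense in $\Sigma$. For $x\in M_i$, put
$$D(x,t)=\{x+v:\ v\perp T_xM_i,\ \|v\|\le t\},$$
where $T_xM_i$ is the tangent space, and let $C(x,t)$ be the part of this disc where $\|v\|=t$.

Write $Q(x)=\{(b,y):b\in S_2(x),\ y\in T(x,b)\}$. A problem with primed data is a *$\delta$-perturbation on* a set $W$ if $S_1'$ is upper hemicontinuous with nonempty closed convex values, $R'\supseteq\{\varphi\ge\delta\}$, and
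$$\operatorname{ex}(S_1(x),S_1'(x))\le\delta,\qquad Q'(x)\subseteq Q(x)+\delta\mathbb B\qquad(x\in W).$$
The primed data need not be semialgebraic.

**Theorem 4.3** *Assume* (H) *and the semialgebraic hypotheses above, and choose any points $x_i\in M_i$. The statements of Theorem 4.2 are equivalent to the following one.*

(d) *Each $x_i$ is strict and regular, and either $N_{x_i}=\{0\}$, or $\nu_{x_i}:C(x_i,t)\to N_{x_i}\setminus\{0\}$ is not null-homotopic for small $t>0$.*

*When they hold, for each $\ell>0$ there are $\alpha,\delta_0>0$ such that every $\delta$-perturbation on $(\ell+1)\mathbb B$ with $0<\delta\le\delta_0$ satisfies*
$$\operatorname{dist}(x,\Sigma')\le\delta^\alpha\qquad\text{for all }x\in\Sigma\cap\ell\mathbb B.$$

**Proof.** Statement (c) says that strict linked points are dense in every $M_i$. Both (c) and (d) imply that all points of $M$ are strict and regular, so assume this. Then $K$ coincides with $M_i$ near each $x\in M_i$. It suffices to prove two facts: the test in (d) decides whether a point is linked, and being linked is locally constant on $M_i$.

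Put $d=\dim M_i$ and $k=\dim N_x$. If $k=0$, all points of $M_i$ are linked. If $k>0$ and $d=n$, none is linked and $C(x,t)$ is empty. So let $k>0$ and $d<n$.

Writing $M_i$ as a graph over its tangent space, we obtain arbitrarily small neighborhoods $V$ of $x$ such that $V\setminus K$ is the product of a $d$-ball and a punctured $(n-d)$-ball. For small $t$, the inclusion $C(x,t)\to V\setminus K$ is a homotopy equivalence. This proves the first fact.

Fix such a $V$ and take $x'\in M_i\cap V$ close to $x$. Since $F$ is continuous and has constant dimension on $M_i$, we have $\|\Pi_x-\Pi_{x'}\|<1/2$. So $\Pi_x$ maps $N_{x'}$ isomorphically onto $N_x$. By the regularity of $x'$ and (2), there is $\delta'>0$ such that, for $z\notin K$,
$$\delta'\|\omega(z)-\Pi_{x'}\omega(z)\|\le\sigma(x',\omega(z))\le\operatorname{haus}(F(z),F(x')).$$
Hence, if $V'\subseteq V$ is a small product neighborhood of $x'$, the segment from $\Pi_x\omega(z)$ to $\Pi_x\Pi_{x'}\omega(z)$ misses zero for all $z\in V'\setminus K$. It follows that $\nu_{x'}$ is null-homotopic on $V'\setminus K$ exactly when $\nu_x$ is. The inclusion $V'\setminus K\to V\setminus K$ is a homotopy equivalence, so $x'$ is linked exactly when $x$ is. This proves the second fact.

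Now assume (d). Call a pair $(x',t)\in M\times(0,\infty)$ *$\delta$-good* if

- $D(x',t)\cap K=\{x'\}$;
- $\sigma(z,q)\ge3\delta\|q\|$ for $z\in D(x',t)$ and $q\in N_{x'}^\perp$;
- $\|r\|\ge3\delta$ on $C(x',t)$;
- $\varphi(z,w)\ge\delta$ for $z\in D(x',t)$ and $w\in Q(z)+\delta\mathbb B$.

This is a semialgebraic condition on $(x',t,\delta)$, and it is preserved when $\delta$ decreases. For each $x'\in M$ and each sufficiently small $t$, it holds for some $\delta>0$, by (3) and compactness.

For a $\delta$-good pair, $\nu_{x'}$ has no zero on $D(x',t)\setminus\{x'\}$. If $N_{x'}\ne\{0\}$, it is therefore not null-homotopic on $C(x',t)$, because this is so on small concentric spheres. In either case Lemma 3.2 gives $\rho(D(x',t))\ge3\delta/2$. By Lemma 2.2, every $\delta$-perturbation on $D(x',t)$ has a fixed point in this disc. The last condition in the list makes that point a solution.

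For $s\in(0,1)$, let $\beta(s)$ be the supremum of those $\delta\in(0,1]$ for which every $x\in\Sigma\cap\ell\mathbb B$ admits a $\delta$-good pair with $\|x-x'\|+t\le s$. Finitely many balls of radius $s/2$ centered in $M$ cover $\Sigma\cap\ell\mathbb B$, so $\beta(s)>0$. The function $\beta$ is semialgebraic. Hence $\beta(s)>s^a$ for some integer $a\ge1$ and all small $s$. Taking $s=\delta^{1/a}$ proves the estimate with $\alpha=1/a$. □

Thus each stratum with $k>0$ and $d<n$ contributes a single class in $\pi_{n-d-1}(S^{k-1})$. For $n\le3$ this class can be nontrivial only when the two spheres have the same dimension, and then it is a degree. From dimension four on, degrees are not enough.

**Example 4.4** Identify $H=\mathbb C^2$ with $\mathbb R^3\times\mathbb R$, and let
$$\eta(z_1,z_2)=(2z_1\bar z_2,\ |z_1|^2-|z_2|^2)\in\mathbb R^3 .$$
Then $\|\eta(x)\|=\|x\|^2$, and $\eta$ restricts to the Hopf map $S^3\to S^2$, which is not null-homotopic. Put
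$$S_1(x)=x-(\eta(x),0)+\{0\}\times[-1,1],$$
and take any other data satisfying (H) with $0\in\Gamma^\circ$. Here $\Sigma=K=\{0\}$, $N_0=\mathbb R^3\times\{0\}$ and $\nu_0=(\eta,0)$. So the origin is linked, and it survives every admissible perturbation.

Lemma 3.2 gives $\rho(t\mathbb B)\ge t^2/2$ for $t\le1$. Hence a perturbation of $S_1$ of size $\delta\le1/4$ has a fixed point in $2\sqrt\delta\,\mathbb B$. Constant translations along $N_0$ show that the exponent $1/2$ is exact.

The values of $S_1$ have empty interior, so (1) fails even for the constant family. The graph is not convex, so [10] does not apply. Nor can stability be obtained from a selection. A continuous selection has the form $x-(\eta(x),\theta(x))$, and adding $(0,\varepsilon)$ with $\varepsilon\neq\theta(0)$ leaves it without fixed points.

# 5 Particular cases

## 5.1 Variational inclusion problems

Let $S_1,S_2,T$ be as in (H), and let $R$ be the inclusion
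$$\Phi(x,b,y)\subseteq G(x,y).$$
Here $\Phi$ is usc with nonempty compact values in a Euclidean space, and $G$ is inner-continuous with closed convex values in that space. We consider perturbations that satisfy (P1) and (P2), keep the values of $G^\lambda$ closed and convex, and have $\Phi^\lambda$ jointly usc and $G^\lambda$ jointly inner-continuous at all points with $\lambda=\lambda_0$.

**Corollary 5.1** *The map $\Sigma^\lambda$ is inner-continuous at $\lambda_0$ for all these perturbations if and only if $\Sigma$ has a dense subset of linked points $x$ such that $\Phi(x,b,y)\subseteq\operatorname{int}G(x,y)$ for all $b\in S_2(x)$ and $y\in T(x,b)$.*

**Proof.** Define $R^\circ$ by $\Phi\subseteq\operatorname{int}G$. A compact subset of $\operatorname{int}G(x,y)$ is covered by the interiors of finitely many simplices with vertices in $G(x,y)$. By inner continuity and convexity, a neighborhood of this subset lies in $G^\lambda(x',y')$ for all $(\lambda,x',y')$ near $(\lambda_0,x,y)$. Upper semi-continuity of $\Phi^\lambda$ now gives (P3), and the same argument shows that $R^\circ$ is open. Sufficiency follows from Theorem 4.2.

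Conversely, the perturbations $\Phi+j^{-1}\mathbb B$ have only strict solutions. Together with the continuous perturbations of $S_1$, they yield statement (b) of that theorem. □

Unlike [13, Corollary 5.2], this result does not assume the inner continuity of $K^\lambda$.

## 5.2 Quasi-equilibrium problems

Let $H=\mathbb R^n$. Denote by $\mathcal E$ the set of triples $(S_1,S_2,f)$ such that $S_1,S_2\in\mathcal C$, $S_2(x)\subseteq S_1(x)$ for all $x$, and $f:H\times H\to\mathbb R$ is continuous, is convex in its second variable, and satisfies $f(x,x)\ge0$. The associated problem is to find $x$ with
$$x\in S_1(x),\qquad f(x,b)\ge0\quad\text{for all }b\in S_2(x).$$
Give $\mathcal E$ the metrizable topology of uniform convergence on compact sets.

Subtracting a positive constant from $f$ may lead out of $\mathcal E$. So solutions that are not strict can now be stable, as happens for variational inequalities. To describe them we use the proximal map (cf. [7])
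$$\pi(x)=\operatorname*{argmin}_{b\in S_1(x)}\Big\{f(x,b)+\tfrac12\|b-x\|^2\Big\}.$$
By Berge's theorem, $\pi(x)$ is jointly continuous in $x$ and the triple. A point $x$ is fixed by $\pi$ exactly when it minimizes $f(x,\cdot)$ over $S_1(x)$. Hence $\operatorname{Fix}\pi\subseteq\Sigma$.

We regard $\pi$ as a member of $\mathcal C$. Its normal residual at any fixed point is $\mathrm{id}-\pi$. By Hopf's theorem, an isolated fixed point of $\pi$ is linked exactly when its index is nonzero.

**Theorem 5.2** *The solution map on $\mathcal E$ is inner-continuous at $(S_1,S_2,f)$ if and only if the points of the following two kinds together form a dense subset of $\Sigma$:*

(i) *linked fixed points $x$ of $S_1$ with $\min_{b\in S_2(x)}f(x,b)>0$;*

(ii) *linked fixed points of $\pi$.*

**Proof.** Take $B=H$, let $Y$ be a singleton, and put $R^\circ=\{f>0\}$. Convergent sequences in $\mathcal E$ are admissible perturbations. So points of kind (i) persist, by the proof of (c)⇒(a) in Theorem 4.2. Points of kind (ii) persist by Lemmas 3.2 and 2.2, since the proximal maps converge uniformly on compact sets. This proves sufficiency.

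Assume now inner continuity, and let $V$ be an open set meeting $\Sigma$. Suppose first that $V$ contains a strict solution. The triples $(S_1+h_j,S_2+h_j,f)$ belong to $\mathcal E$, so Lemma 2.3 shows that all points of $K\cap V\cap\Gamma^\circ$ are robust for $S_1$. Proposition 3.3 then gives a point of kind (i) in $V$.

We may therefore assume that
$$\min_{b\in S_2(z)}f(z,b)=0\qquad(z\in\Sigma\cap V).\tag{5}$$

*Step 1. The function $g(z)=f(z,z)+\operatorname{dist}(z,S_2(z))$ vanishes on $\Sigma\cap V$.* Put $v(z)=\operatorname{proj}_{S_2(z)}z-z$ and, for $0<t<1$,
$$f_t(z,b)=f(z,b)-tf(z,z)-t\langle v(z),b-z\rangle .$$
Then $(S_1,S_2,f_t)\in\mathcal E$. For $b\in S_2(z)$, the projection inequality gives
$$f_t(z,b)\le f(z,b)-t\big(f(z,z)+\|v(z)\|^2\big).$$
So every solution of this problem in $V$ belongs to $\Sigma$, and by (5) it is a zero of $g$. Let $t\to0$ and use inner continuity.

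*Step 2. We have $\Sigma\cap V=\operatorname{Fix}\pi\cap V$.* Replace $S_2$ by $(1-t)S_2+tS_1$, which lies between $S_2$ and $S_1$. A solution $z\in V$ of the new problem belongs to $\Sigma$. By Step 1, $z\in S_2(z)$ and $f(z,z)=0$. For $b\in S_1(z)$ we obtain
$$0\le f(z,(1-t)z+tb)\le tf(z,b).$$
Hence $z=\pi(z)$. Again let $t\to0$, and use the closedness of $\operatorname{Fix}\pi$.

*Step 3. Every $x\in\Sigma\cap V$ is robust for $\pi$.* Let $U\subseteq V$ be a closed ball centered at $x$, and let the continuous maps $h_j$ tend uniformly to zero. Put $w_j(z)=z-h_j(z)$ and
$$\psi_j(z,b)=f(z,b)-f(z,w_j(z))-\langle h_j(z),b-w_j(z)\rangle .$$
Let $W_j$ be the set of $z\in U$ such that $w_j(z)\in S_1(z)$ and $\psi_j(z,b)+f(z,z)\ge0$ for all $b\in S_2(z)$. By continuity of the data, any limit of points $z_j\in W_j$ along a subsequence lies in $\Sigma\cap U$. So Step 1 gives
$$\varepsilon_j:=1/j+\sup\|h_j\|+\sup_{W_j}g\to0,$$
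where the supremum over an empty set is $0$. Define
$$S_1^j=S_1+h_j,\qquad S_2^j=\big(S_1\cap(S_2+\varepsilon_j\mathbb B)\big)+h_j,$$
$$f^j(z,b)=\psi_j(z,b-h_j(z))+\max\{f(z,z)-\varepsilon_j,0\}.$$
The intersection defining $S_2^j$ has a closed graph and is locally bounded. It is also inner-continuous, because its points at distance less than $\varepsilon_j$ from $S_2(z)$ are dense in it. Moreover $f^j(z,z)\ge0$. Thus these triples belong to $\mathcal E$, and they converge to $(S_1,S_2,f)$.

Let $z\in U$ solve the $j$-th problem, and write $w=w_j(z)$. Then $z\in W_j$, so $f(z,z)<\varepsilon_j$ and $\operatorname{dist}(w,S_2(z))<\varepsilon_j$. Consequently $\psi_j(z,\cdot)\ge0=\psi_j(z,w)$ on a neighborhood of $w$ in $S_1(z)$. By convexity this holds on all of $S_1(z)$, that is,
$$f(z,b)\ge f(z,w)+\langle z-w,b-w\rangle\qquad(b\in S_1(z)).$$
This inequality implies $w=\pi(z)$, so $z$ is a fixed point of $\pi+h_j$. Inner continuity now gives $x\in\liminf\operatorname{Fix}(\pi+h_j)$, and Lemma 2.3 applies.

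By Steps 2 and 3, Proposition 3.3 applies to $\pi$ and yields a point of kind (ii) in $V$. □

# 6 Final remark

Convexity of the perturbed values cannot be omitted from (P1). If $S_1\equiv\mathbb B$, removing a small open ball about $0$ from the values still leaves fixed points near $0$. But removing from $S_1(x)$ the open ball of radius $1/j$ about $x$ gives maps with closed graphs that converge uniformly to $S_1$ and have no fixed point at all.

It is also essential that Theorem 4.2 concerns the whole solution set: a single stable fixed point need not be a limit of linked ones. On $H=\mathbb C$, let $S(x)=x+[-1,1]\sqrt x$, which does not depend on the choice of the root. Every point is fixed and every $N_x$ is nonzero, so no point is linked. On the circle $|z|=t$, however, any continuous unit field $p$ is parallel to $\sqrt z$ somewhere. Otherwise the condition $\langle p(z),i\sqrt z\rangle>0$ would select a continuous square root on the circle. This circle therefore has $\rho=\sqrt t$, and the origin is robust. For an individual fixed point, Lemmas 2.2 and 2.3 show that robustness is the exact condition for persistence under (P1). Proposition 3.3 turns it into a condition on the normal residual when the neighboring fixed points are robust as well.
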